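\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{indentfirst}
\usepackage[hidelinks]{hyperref}

\renewcommand{\emptyset}{\varnothing}
\newcommand{\eps}{\varepsilon}
\newcommand{\bits}{\{0,1\}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\out}{\operatorname{out}}
\newcommand{\emit}[1]{{\rm emit}_{#1}}
\newcommand{\lft}{{\triangleleft}}
\newcommand{\rgt}{{\triangleright}}
\newcommand{\Clash}{\mathrm{Clash}}
\newcommand{\BadView}{\mathrm{BadView}}
\newcommand{\BadValue}{\mathrm{BadValue}}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\begin{document}

\title{The approximation threshold of sensor minimization\\
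for state-determined filters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Given a filter over $m$ explicitly listed observations, sensor minimization
  asks for the fewest sensor readings that preserve its outputs. Saberifar,
  Ghasemlou, Shell, and O'Kane proved this NP-hard to approximate within
  $m^{1-\eps}$. We show that it is NP-hard to distinguish filters for which two
  readings suffice from filters that need at least $m-m^{2/3+\eps}$, even for
  acyclic, deterministic, state-determined filters with two outputs. Hence,
  unless $\mathrm{P}=\mathrm{NP}$, the best polynomial-time approximation ratio
  for state-determined filters is $(\frac12-o(1))m$. With a constant $q(\eps)$
  in place of two, the gap extends to $m-m^{\eps}$, which gives hardness within
  $N^{1-\eps}$ for inputs of length $N$. The reductions are deterministic and
  use low-error PCPs, dispersers, and non-malleable extractors. We also show
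  that the exponential time hypothesis excludes exact solution in time
  $2^{o(m\log m)}N^{O(1)}$, and that the problem is PSPACE-complete for
  arbitrary procrustean graphs.
\end{abstract}

\section{Introduction}\label{sec:intro}

A robot's sensors usually make many more distinctions than its software uses.
A design tool that could find the superfluous ones would let a roboticist choose
cheaper hardware while keeping the robot's behavior. \citet{SGSO18} gave this
task a precise form. The software is a filter, written as a procrustean graph
(p-graph), and a weaker sensor is a map from the filter's observations to a
smaller set of readings. The \emph{sensor minimization} problem asks for the
smallest set of readings from which the filter's outputs can still be
determined.

They proved, by reduction from graph coloring, that the problem is NP-hard, and
that it is NP-hard to approximate within $m^{1-\eps}$ for filters with $m$
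observations. That result leaves room for some useful tools, as two scenarios
illustrate.

\begin{example}\label{ex:onebit}
  A prototype uses a sensor with a million possible values. You have reason to
  believe that a well-chosen one-bit sensor would do. You do not insist on
  finding it, and would accept any replacement with one percent fewer values.
  Two-colorable graphs are easy to color, so the reduction from coloring raises
  no obstacle. Can an efficient tool promise this much?
\end{example}

\begin{example}\label{ex:few}
  Suppose instead that some constant number $q$ of readings is enough. In a
  $q$-colorable graph one can greedily pair up non-adjacent vertices until only
  a clique remains, and so obtain a coloring with at most $(m+q)/2$ colors. Can
  a tool likewise halve the number of readings? Can it save even $\sqrt m$ of
  them?
\end{example}

\noindent Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time tool can offer any
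of these guarantees. In describing our contributions we write $\opt(F)$ for the
least number of readings needed by $F$, and $\eps$ for an arbitrarily small
positive constant. Observation sets are finite and explicitly listed.

\begin{enumerate}
  \item Section~\ref{sec:formulas} shows how to compile a monotone Boolean
  formula about which observations have been merged into an acyclic,
  deterministic, state-determined filter with two outputs. All of our
  NP-hardness results hold for filters of this kind.

  \item Section~\ref{sec:two} proves that it is NP-hard to distinguish
  $\opt(F)\le 2$ from $\opt(F)\ge m-m^{2/3+\eps}$. For state-determined filters
  this settles the approximation ratio, including its leading constant: $m/2$
  is attainable, and $m/2-m^{2/3+\eps}$ is NP-hard.

  \item Section~\ref{sec:few} proves that, for a constant $q=q(\eps)$, it is
  NP-hard to distinguish $\opt(F)\le q$ from $\opt(F)\ge m-m^{\eps}$. The
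  filters have at most $m^\eps$ states and edges, so approximation within
  $N^{1-\eps}$ is NP-hard, where $N$ is the length of the entire input.

  \item Section~\ref{sec:exact} treats exact solution. The exponential time
  hypothesis excludes time $2^{o(m\log m)}N^{O(1)}$. For arbitrary p-graphs the
  problem is PSPACE-complete, and even distinguishing $\opt(F)=1$ from
  $\opt(F)=m$ is PSPACE-hard.
\end{enumerate}
Section~\ref{sec:defs} supplies the definitions. Section~\ref{sec:related}
compares the results with earlier work and identifies the sources of our
techniques, and Section~\ref{sec:conclusion} records what remains open.

\section{Filters, observation maps, and confusion}\label{sec:defs}

The model is that of \citet{SGSO18}. We take the observation set $Y$ and the
output set $U$ to be finite and disjoint, and we write $m=|Y|$. Edge labels are
given as bit vectors, and $N$ is the length of the resulting description.
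Logarithms are to base two.

\begin{definition}[p-graph]
  A \emph{p-graph} $F$ is a finite directed graph whose vertices, or
  \emph{states}, are divided into action vertices and observation vertices.
  Edges go from one kind to the other. Those leaving action vertices carry
  subsets of $U$, and those leaving observation vertices carry subsets of $Y$.
  A non-empty set of vertices, all of one kind, is initial. An \emph{execution}
  is a sequence obtained by following a walk from an initial vertex and
  selecting an element from each label. The set of executions is
  $\mathcal L(F)$.
\end{definition}

A p-graph is \emph{state-determined} if it has one initial vertex and the labels
leaving each vertex are pairwise disjoint. It is \emph{single-outputting} if
every reachable action vertex has at most one outgoing edge, whose label is a
singleton. A p-graph with both properties is a deterministic and practicable
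filter in the terminology of \citet{SGSO18}; it can be run as an ordinary
finite-state machine.

An execution $e$ is \emph{observation-terminal} if it ends in an observation.
Its possible outputs are $\out(e)=\{u\in U \mid eu\in\mathcal L(F)\}$.

\begin{definition}[non-destructive map]\label{def:nd}
  An \emph{observation map} is a function $h:Y\to 2^K\setminus\{\emptyset\}$.
  We call the elements of $K$ \emph{readings}. Put $h(A)=\bigcup_{y\in A}h(y)$,
  and let $h(F)$ be $F$ with every observation label $A$ replaced by $h(A)$.
  The map is \emph{non-destructive} if, for every observation-terminal execution
  $e=e_1\cdots e_k$ of $F$,
  \[
    \out(e)=\bigl\{u \bigm| f_1\cdots f_k u\in\mathcal L(h(F))
    \text{ for some $f$ with } f_i\in h(e_i)\text{ whenever }e_i\in Y\bigr\}.
  \]
\end{definition}

\begin{definition}[sensor minimization]
  Let $\opt(F)$ be the least $|K|$ for which a non-destructive map exists, or
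  $\infty$ if there is none. The \emph{sensor minimization decision problem}
  asks whether $\opt(F)$ is at most a given integer.
\end{definition}

It is convenient to restate Definition~\ref{def:nd} without $h(F)$. Call two
observation-terminal executions $e,e'$ \emph{confusable} under $h$ if they have
equal length and $h(e_i)\cap h(e'_i)\neq\emptyset$ at each observation
position~$i$.

\begin{lemma}[confusion criterion]\label{lem:criterion}
  A map $h$ is non-destructive if and only if $\out(e)=\out(e')$ for all
  confusable $e,e'$.
\end{lemma}
\begin{proof}
  The executions of $h(F)$ are obtained from those of $F$ by replacing each
  observation with one of its readings. The right-hand side in
  Definition~\ref{def:nd} is therefore the union of $\out(e')$ over all $e'$
  confusable with $e$, including $e$ itself. So $h$ is non-destructive exactly
  when $\out(e')\subseteq\out(e)$ for all confusable pairs, and confusability is
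  symmetric.
\end{proof}

Shrinking the sets $h(y)$ creates no confusable pairs, so the optimum, when
finite, is attained by a map with singleton values. We identify such maps with
ordinary functions. The criterion also shows that if any map is non-destructive,
then the identity is. These facts give the upper bounds that we shall match.

\begin{lemma}[easy upper bounds]\label{lem:upper}
  For state-determined p-graphs, the decision problem is in NP, and $\opt(F)$
  can be computed in time $m^mN^{O(1)}$. If $m\geq2$ and $\opt(F)$ is finite, a
  non-destructive map with at most $\frac m2\opt(F)$ readings can be found in
  polynomial time.
\end{lemma}
\begin{proof}
  Each execution reaches a single vertex, which determines its outputs. The
  pairs of vertices reached by confusable executions can be found by a search
  over pairs of vertices, so a given map can be tested in polynomial time. This
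  proves the first two claims. For the last, return the constant map if it is
  non-destructive. Otherwise $\opt(F)\ge2$, and we return the identity.
\end{proof}

\section{Formulas as filters}\label{sec:formulas}

In graph coloring, a set of merges is permitted whenever each merged pair is
permitted separately. Filters do not have this property.

\begin{example}[dependent merges]
  Let the only observation sequences of length two be $ac$ and $bd$. Suppose the
  output is $\emit1$ after $bd$ and is $\emit0$ at all other times. A sensor may
  merge $a$ with $b$, or $c$ with $d$, but it may not do both.
\end{example}

The next definition provides a language for such dependencies.

\begin{definition}[confusion formula]
  Let $Z$ be a finite set. A \emph{valuation} $h$ assigns a set $h(z)$, possibly
  empty, to each $z\in Z$. It \emph{confuses} $z$ if
  $h(z)\cap h(z')\neq\emptyset$ for some $z'\in Z\setminus\{z\}$. For
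  $A,A'\subseteq Z$, the \emph{atom} $[A\sim A']$ is true under $h$ if
  $h(A)\cap h(A')\neq\emptyset$. A \emph{confusion formula} $\Phi$ is built from
  atoms and the constants true and false using $\wedge$ and $\vee$. Its size
  $|\Phi|$ is its number of leaves.
\end{definition}

A formula describes the combinations of merges that we wish to forbid, so the
acceptable sensors are those that falsify it. Empty conjunctions are true and
empty disjunctions are false. As before, a function $\chi:Z\to K$ is regarded as
a valuation with singleton values.

\begin{lemma}[compilation]\label{lem:compile}
  Let $\Phi$ be a confusion formula over $Z$, with $|Z|\geq 2$, and let
  $Y=Z\cup\{\lft,\rgt\}$ for two new \emph{steering} observations $\lft,\rgt$.
  One can construct in polynomial time an acyclic, state-determined,
  single-outputting p-graph $F_\Phi$ over $Y$, with two outputs and
  $O(|\Phi|+\log|Z|)$ states and edges, such that every observation map $h$
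  satisfies the following.
  \begin{enumerate}
    \item If $h(\lft)\cap h(\rgt)=\emptyset$ and $h|_Z$ falsifies $\Phi$, then
    $h$ is non-destructive.
    \item If $h|_Z$ confuses some element and makes $\Phi$ true, then $h$ is
    destructive.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Observation maps have non-empty values, so we may replace the constants true
  and false by $[Z\sim Z]$ and $[\emptyset\sim\emptyset]$. Make all connectives
  binary.

  We first turn $\Phi$ into an acyclic network by the usual series--parallel
  construction. Given a formula $\Psi$ and an existing node $x$, define a node
  $\mathrm{entry}(\Psi,x)$ recursively.
  \begin{itemize}
    \item If $\Psi$ is an atom, it is a new \emph{test node} that bears $\Psi$
    and has successor $x$.
    \item If $\Psi=\Psi_1\wedge\Psi_2$, it is
    $\mathrm{entry}(\Psi_1,\mathrm{entry}(\Psi_2,x))$.
    \item If $\Psi=\Psi_1\vee\Psi_2$, it is a new \emph{choice node} with
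    successors $\mathrm{entry}(\Psi_1,x)$ and $\mathrm{entry}(\Psi_2,x)$.
  \end{itemize}
  Start with a single node $x_{\rm end}$ and let
  $x_0=\mathrm{entry}(\Phi,x_{\rm end})$. The network has $O(|\Phi|)$ nodes. By
  induction, $\Phi$ is true exactly when some path from $x_0$ to $x_{\rm end}$
  has true atoms at all its test nodes.

  Give the elements of $Z$ distinct names of $p=\lceil\log|Z|\rceil$ bits. The
  filter has nodes $a_1,\dots,a_p,s_1,\dots,s_p$, and two copies $(x,0),(x,1)$
  of each network node $x$. It starts at $a_1$ and has these transitions.
  \begin{itemize}
    \item From $a_j$, the observation $\lft$ leads to $s_j$. If $j<p$, then
    $\rgt$ leads to $a_{j+1}$.
    \item From $s_j$, the elements of $Z$ whose $j$th bit is $\beta$ lead to
    $(x_0,\beta)$.
    \item If $x$ is a test node with atom $[A_0\sim A_1]$ and successor $x'$,
    then the elements of $A_\beta$ lead from $(x,\beta)$ to $(x',\beta)$.
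    \item If $x$ is a choice node with successors $x',x''$, then $\lft$ and
    $\rgt$ lead from $(x,\beta)$ to $(x',\beta)$ and $(x'',\beta)$ respectively.
  \end{itemize}
  The node $(x_{\rm end},1)$ outputs $\emit1$, and all others output $\emit0$.
  To obtain a p-graph, split each node into an action vertex, which receives the
  incoming edges, and an observation vertex, from which the outgoing edges
  leave. Join the two by an edge labeled with the node's output. The action
  vertex of $a_1$ is initial. The structural claims are now immediate.

  For the first claim about $h$, consider two confusable executions. Whenever
  both read a steering observation, they read the same one. They therefore stay
  together until they leave some $s_j$, and afterwards occupy copies of the same
  network node. Their outputs can differ only if one ends at $(x_{\rm end},0)$
  and the other at $(x_{\rm end},1)$. In that case they followed the same path
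  in opposite copies. At each test $[A_0\sim A_1]$ on it, they read elements of
  $A_0$ and $A_1$ with intersecting images. Thus $\Phi$ is true, contrary to the
  hypothesis.

  For the second claim, take distinct $z,z'\in Z$ with intersecting images, and
  a position $j$ at which their names differ. The observation sequences
  $\rgt^{j-1}\lft z$ and $\rgt^{j-1}\lft z'$ reach opposite copies of $x_0$.
  Extend them along a path with true atoms, using equal steering observations at
  choice nodes and a witnessing pair of observations at each test node. The
  resulting executions are confusable and have different outputs.\footnote{Their
  earlier outputs all equal $\emit0$. The lemma therefore also holds if one reads
  Definition~\ref{def:nd} as requiring $f_i=e_i$ at output positions.}
\end{proof}

\begin{corollary}\label{cor:bridge}
  Let $m=|Z|+2$.
  \begin{enumerate}
    \item If some $\chi:Z\to K$ with $|K|\geq2$ falsifies $\Phi$, then
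    $\opt(F_\Phi)\le|K|$.
    \item If $t>0$ and every valuation that falsifies $\Phi$ confuses fewer than
    $t$ elements, then $\opt(F_\Phi)>m-2-t$.
  \end{enumerate}
\end{corollary}
\begin{proof}
  For the first part, send $\lft$ and $\rgt$ to distinct elements of $K$. For
  the second, let $h$ be non-destructive. Then $h|_Z$ either confuses nothing or
  falsifies $\Phi$. In both cases more than $|Z|-t$ elements are unconfused, and
  their images are non-empty and pairwise disjoint.
\end{proof}

\section{Two readings or nearly all}\label{sec:two}

We can now state the main result.

\begin{theorem}[two readings or nearly all]\label{thm:two}
  For every $0<\eps<1/3$, it is NP-hard to distinguish
  \[
    \opt(F)\le2 \qquad\text{from}\qquad \opt(F)\ge m-m^{2/3+\eps},
  \]
  even for acyclic, state-determined, single-outputting p-graphs with two
  outputs.
\end{theorem}

The idea is to divide the observations into blocks. The intended one-bit sensor
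writes, on each block, a codeword that describes a small part of a satisfying
assignment. Every merge made by an arbitrary sensor asserts that two codeword
bits are equal. A block involved in many merges has few codewords consistent
with those assertions, and many such blocks yield an assignment that satisfies a
noticeable fraction of the constraints.

The difficulty is that the sensor decides which positions to merge, and may pair
positions in different blocks in any way it likes. We need a code for which
\emph{every} sufficiently large set of such equalities is informative.
Non-malleable extractors provide one.

\subsection{Three tools}

The proof uses three published results. The first is the low-error PCP theorem
of \citet{DFKRS11}; see also \citet[Theorem~1.5]{DHK15}. We take error
$2^{-\sqrt{\log n}}$ and write one constraint for each random string of the
verifier.

\begin{theorem}[Dinur, Fischer, Kindler, Raz, and Safra]\label{thm:pcp}
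  There are constants $c,d\geq1$ and a polynomial-time algorithm that transforms
  a 3-CNF formula $\varphi$ of length $n$ into a list of $2^r$ constraints, where
  $r=\Theta(\log n)$. Each constraint involves at most $d$ variables, which range
  over an alphabet $\Sigma$ with $|\Sigma|\le2^{c\sqrt r}$. If $\varphi$ is
  satisfiable, some assignment satisfies all the constraints. Otherwise, every
  assignment satisfies at most a fraction $2^{-\sqrt r/c}$ of them.
\end{theorem}

The second is the disperser of \citet[Theorem~1.9]{Zuc07}, with covered fraction
$2^{-\lambda}$. We truncate its output to $r$ bits, which cannot decrease the
covered fraction.

\begin{theorem}[Zuckerman]\label{thm:disp}
  For every $0<\eta<1$ there are constants $0<\mu\le1$ and $C\geq 1$ with the
  following property. For all sufficiently large $b$ and all integers
  $1\le\lambda\le r\le\mu b$, one can construct in time $2^{O(b)}$ maps
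  $\pi_1,\dots,\pi_D:\bits^b\to\bits^r$, with $D\le Cb/\lambda$, such that
  \[
    \Bigl|\bigcup_{i=1}^D\pi_i(X)\Bigr|\ge2^{r-\lambda}
    \quad\text{for every }X\subseteq\bits^b\text{ with }|X|\ge2^{\eta b}.
  \]
\end{theorem}

The third is the two-source non-malleable extractor of
\citet[Theorem~1.1]{LZ24}, restricted to its first output bit.

\begin{theorem}[Li and Zhong]\label{thm:nm}
  There are a constant $C'$ and polynomial-time computable functions
  $E:\bits^\ell\times\bits^\ell\to\bits$ with the following property. Let
  $\xi,\zeta$ be independent random $\ell$-bit strings of min-entropy at least
  $\lceil(\log\ell)^{C'}\rceil$, and let $f,g:\bits^\ell\to\bits^\ell$ be
  functions, at least one of which has no fixed point. Then
  $\bigl(E(\xi,\zeta),E(f(\xi),g(\zeta))\bigr)$ is within statistical distance
  $\ell^{-\Omega(1)}$ of the pair obtained by replacing its first entry with an
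  independent uniform bit.
\end{theorem}

We use only the following consequence.

\begin{corollary}\label{cor:nm}
  Let $\ell$ be sufficiently large and put $L=2^{\lceil(\log\ell)^{C'}\rceil}$.
  Let $X,P\subseteq\bits^\ell$ have at least $L$ elements each. For any
  $f:X\to\bits^\ell$ and any $g:P\to\bits^\ell$ with $g(z)\neq z$ for all
  $z\in P$, there are $\sigma\in X$ and $z\in P$ such that
  $E(\sigma,z)\neq E(f(\sigma),g(z))$.
\end{corollary}
\begin{proof}
  Extend $f$ arbitrarily, extend $g$ without fixed points, and take $\xi,\zeta$
  uniform on $X,P$. By Theorem~\ref{thm:nm}, the two bits differ with probability
  $1/2-o(1)$ or more.
\end{proof}

\subsection{Construction}\label{sec:construction}

Fix $0<\eta<1/3$, with associated constants $\mu,C$ from
Theorem~\ref{thm:disp}. Implied constants in this section may depend on $\eta$.
Apply Theorem~\ref{thm:pcp} to a 3-CNF formula $\varphi$, index the constraints
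by $\bits^r$, and discard unused variables. By padding $\varphi$, we may assume
that $r$ exceeds any required constant.

Let $b$ be the least multiple of $10$ with $\mu b\ge r$. (The divisibility is
used in Section~\ref{sec:few}.) Put
\[
  B=2^b,\qquad \lambda=\lfloor\sqrt r/(2c)\rfloor\geq\sqrt r/(4c),
\]
and take $\pi_1,\dots,\pi_D$ from Theorem~\ref{thm:disp}.

\begin{definition}[blocks and views]
  A \emph{block} is a string $S\in\bits^b$. Its constraints are
  $\pi_1(S),\dots,\pi_D(S)$, and $V_S$ is the set of variables occurring in
  them. A \emph{view} of $S$ is any function $\sigma:V_S\to\Sigma$.
\end{definition}

The number of views of one block is at most
\begin{equation}\label{eq:views}
  |\Sigma|^{dD}\le 2^{c\sqrt r\,dCb/\lambda}\le 2^{4c^2dCb}.
\end{equation}
Give each block $S$ the set $Z_S=\{S\}\times\bits^{2b}$ of $B^2$ elements, and
let $Z=\bigcup_SZ_S=\bits^{3b}$. Put $\ell=(\lceil4c^2dC\rceil+3)b$. Encode the
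elements of $Z$ as distinct $\ell$-bit strings and, separately for each block,
encode its views as distinct $\ell$-bit strings. Let $E$ and $L$ be as in
Corollary~\ref{cor:nm}. Since $\ell=O(r)$,
\begin{equation}\label{eq:L}
  \log L=(\log r)^{O(1)}=o(\sqrt r).
\end{equation}
A view $\sigma$ of $S$ splits $Z_S$ into the two sets
\[
  Z^\beta_{S,\sigma}=\{z\in Z_S\mid E(\sigma,z)=\beta\},\qquad\beta\in\bits.
\]

We build the formula in four steps. Below, $S$ and $T$ are blocks, possibly
equal, with views $\sigma$ and $\tau$ respectively. The letter $v$ denotes a
variable, $a$ an element of $\Sigma$, $\kappa$ a constraint, and $\alpha$ an
assignment to the variables of $\kappa$.
\begin{align*}
  \Clash(S,\sigma,T,\tau)&=
    [Z^0_{S,\sigma}\sim Z^1_{T,\tau}]\vee[Z^1_{S,\sigma}\sim Z^0_{T,\tau}],\\
  \BadView(S,\sigma)&=\bigvee_T\ \bigwedge_{\tau}\ \Clash(S,\sigma,T,\tau),\\
  \BadValue(v,a)&=\bigvee_{S:\,v\in V_S}\ \bigwedge_{\sigma:\,\sigma(v)=a}
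    \BadView(S,\sigma),\\
  \Phi&=\bigvee_{\kappa}\ \bigwedge_{\alpha\text{ satisfying }\kappa}\
    \bigvee_{v\text{ in }\kappa}\BadValue(v,\alpha(v)).
\end{align*}
In words, two views clash when the sensor merges elements to which they give
different bits. A view is bad when it clashes with every view of some block. A
value is bad when, in some block, only bad views use it. Finally, $\Phi$ says
that some constraint cannot be satisfied without a bad value.

The formula has constant depth, and by \eqref{eq:views} each connective has
$2^{O(b)}$ arguments. Hence $|\Phi|=2^{O(b)}$. As $b=O(\log n)$, the formula and
all the sets in its atoms can be written down in polynomial time.

\subsection{Analysis}

\begin{lemma}[completeness]\label{lem:complete}
  If $\varphi$ is satisfiable, some $\chi:Z\to\bits$ falsifies $\Phi$.
\end{lemma}
\begin{proof}
  Let $w$ satisfy all the constraints, and let $\sigma_S$ be its restriction to
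  $V_S$. For $z\in Z_S$, put $\chi(z)=E(\sigma_S,z)$. Then
  $\Clash(S,\sigma_S,T,\sigma_T)$ is false for all $S,T$. It follows that
  $\BadView(S,\sigma_S)$ is false for every $S$, and then that
  $\BadValue(v,w(v))$ is false for every $v$. For each $\kappa$, the restriction
  of $w$ to its variables gives a false term in the conjunction over $\alpha$.
\end{proof}

For the other direction, fix a valuation $h$. Call a block $S$ \emph{heavy} if
$h$ confuses at least $LB$ elements of $Z_S$. Say that a view $\sigma$ of $S$
\emph{survives} if $\BadView(S,\sigma)$ is false.

\begin{lemma}[heavy blocks have few views]\label{lem:heavy}
  Fewer than $L$ views of a heavy block survive.
\end{lemma}
\begin{proof}
  Let $S$ be heavy. For each confused $z\in Z_S$, choose $g(z)\in Z$ with
  $g(z)\neq z$ and $h(z)\cap h(g(z))\neq\emptyset$. There are $B$ blocks, so some
  block $T$ and some $P\subseteq Z_S$ with $|P|\ge L$ satisfy
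  $g(P)\subseteq Z_T$.

  Let $X$ be the set of surviving views of $S$. For each $\sigma\in X$ there is
  a view $f(\sigma)$ of $T$ for which $\Clash(S,\sigma,T,f(\sigma))$ is false.
  If $|X|\ge L$, Corollary~\ref{cor:nm} gives $\sigma\in X$, $z\in P$, and
  $\beta\in\bits$ with
  \[
    z\in Z^\beta_{S,\sigma}\qquad\text{and}\qquad
    g(z)\in Z^{1-\beta}_{T,f(\sigma)}.
  \]
  The images of $z$ and $g(z)$ intersect, so $\Clash(S,\sigma,T,f(\sigma))$ is
  true, a contradiction.
\end{proof}

\begin{lemma}[soundness]\label{lem:sound}
  If $\varphi$ is unsatisfiable, every valuation that falsifies $\Phi$ confuses
  fewer than $|Z|^{2/3+\eta}$ elements.
\end{lemma}
\begin{proof}
  Let $h$ falsify $\Phi$, and define
  \[
    \Lambda_v=\{a\in\Sigma\mid\BadValue(v,a)\text{ is false}\}.
  \]
  Every constraint has a satisfying assignment $\alpha$ with
  $\alpha(v)\in\Lambda_v$ for each of its variables. In particular, all the
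  $\Lambda_v$ are non-empty. If $v\in V_S$, then each $a\in\Lambda_v$ equals
  $\sigma(v)$ for some surviving view $\sigma$ of $S$. Lemma~\ref{lem:heavy}
  therefore gives $|\Lambda_v|<L$ whenever $v$ occurs in a heavy block.

  Assign to each variable $v$ an independent, uniformly random element of
  $\Lambda_v$. Each constraint of a heavy block is satisfied with probability at
  least $L^{-d}$. Suppose there were at least $B^\eta$ heavy blocks. By
  Theorem~\ref{thm:disp}, their constraints would make up at least a fraction
  $2^{-\lambda}$ of the list. By \eqref{eq:L}, the expected fraction of satisfied
  constraints would be at least
  \[
    2^{-\lambda}L^{-d}\ \ge\ 2^{-\sqrt r/(2c)-o(\sqrt r)}\ >\ 2^{-\sqrt r/c},
  \]
  contradicting Theorem~\ref{thm:pcp}.

  So fewer than $B^\eta$ blocks are heavy. Each of them contains $B^2$ elements,
  and each other block contains fewer than $LB$ confused elements. Since
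  $L\le B^\eta$ for large $r$, the number of confused elements is less than
  \[
    B^{2+\eta}+LB^2\le2B^{2+\eta}\le B^{2+3\eta}=|Z|^{2/3+\eta}.\qedhere
  \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
  Take $\eta=\eps/2$ and map $\varphi$ to $F_\Phi$. If $\varphi$ is satisfiable,
  Lemma~\ref{lem:complete} and Corollary~\ref{cor:bridge} give
  $\opt(F_\Phi)\le2$. If it is not, Lemma~\ref{lem:sound} and the same corollary
  give $\opt(F_\Phi)>m-2-m^{2/3+\eps/2}$, which is at least $m-m^{2/3+\eps}$ for
  large $m$.
\end{proof}

The algorithm of Lemma~\ref{lem:upper} leaves the sensor unchanged unless it can
discard it altogether. Its ratio turns out to be optimal up to lower-order
terms.

\begin{theorem}[approximation threshold]\label{thm:threshold}
  On state-determined p-graphs with $m\geq2$ and finite optimum, sensor
  minimization can be approximated in polynomial time within $m/2$. For every
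  $0<\eps<1/3$, it is NP-hard to approximate within $m/2-m^{2/3+\eps}$ for all
  sufficiently large $m$.
\end{theorem}
\begin{proof}
  The first claim is in Lemma~\ref{lem:upper}. When $\opt(F)\le2$, an algorithm
  with the second ratio would use at most $m-2m^{2/3+\eps}$ readings. It would
  thus distinguish the cases of Theorem~\ref{thm:two}.
\end{proof}

\section{Constantly many readings or all but $m^\eps$}\label{sec:few}

Theorem~\ref{thm:two} disposes of Example~\ref{ex:onebit}, but does not exclude
the saving of $\sqrt m$ readings requested in Example~\ref{ex:few}. For that, we
amplify the gap. Each new observation will stand for a constant number of old
ones, chosen so that a few merges among the new observations force many among
the old.

\begin{theorem}[no polynomial saving]\label{thm:few}
  For every $0<\eps<1$ there is a constant $q$ such that it is NP-hard to
  distinguish
  \[
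    \opt(F)\le q\qquad\text{from}\qquad\opt(F)\ge m-m^{\eps},
  \]
  even for acyclic, state-determined, single-outputting p-graphs with two
  outputs and at most $m^\eps$ states and edges.
\end{theorem}
\begin{proof}
  Apply Section~\ref{sec:construction} to $\varphi$ with $\eta=1/30$. Because
  $b$ is a multiple of $10$, we can write $Z=\bits^{10k}$, where
  $k=\Theta(\log n)$. We have $|\Phi|\le2^{c_1k}$ for an absolute constant $c_1$,
  and the bound in Lemma~\ref{lem:sound} is $2^{7k}$.

  Now let $\mu,C$ be the constants of Theorem~\ref{thm:disp} for the parameter
  $\eps/2$. Fix an integer $J\ge\max\{9/\mu,\,2c_1/\eps\}$ and put
  $Z'=\bits^{Jk}$. That theorem, with input length $Jk$, output length $9k$, and
  $\lambda=k$, gives maps $\pi_1,\dots,\pi_D:Z'\to\bits^{9k}$ with $D\le CJ$.
  Divide each $z\in Z'$ into $k$-bit pieces $z_1,\dots,z_J$, and define
  \[
    \rho_{ij}:Z'\to Z,\qquad\rho_{ij}(z)=(\pi_i(z),z_j),
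    \qquad 1\le i\le D,\quad 1\le j\le J.
  \]
  Obtain $\Phi_{ij}$ from $\Phi$ by replacing every atom $[A\sim A']$ with
  $[\rho_{ij}^{-1}(A)\sim\rho_{ij}^{-1}(A')]$, and let
  $\Phi'=\bigvee_{i,j}\Phi_{ij}$.

  The reduction outputs $F_{\Phi'}$, so $m=|Z'|+2$. It runs in polynomial time
  because $J$ is constant. Moreover $|\Phi'|\le DJ\,2^{c_1k}=O(m^{\eps/2})$, so
  the filter has at most $m^\eps$ states and edges when $n$ is large.

  A valuation $h$ of $Z'$ induces valuations $h_{ij}(x)=h(\rho_{ij}^{-1}(x))$ of
  $Z$, possibly with empty values. Comparing atoms shows that
  \begin{equation}\label{eq:pullback}
    \Phi_{ij}\text{ is true under }h\iff\Phi\text{ is true under }h_{ij}.
  \end{equation}

  Suppose that $\varphi$ is satisfiable, and let $\chi:Z\to\bits$ falsify $\Phi$.
  Define $h:Z'\to\bits^{DJ}$ by $h(z)=(\chi(\rho_{ij}(z)))_{i,j}$. If $h_{ij}(x)$
  and $h_{ij}(x')$ intersect, then $\chi(x)=\chi(x')$. Every atom true under
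  $h_{ij}$ is therefore true under $\chi$. By monotonicity, each $h_{ij}$
  falsifies $\Phi$, and by \eqref{eq:pullback}, $h$ falsifies $\Phi'$.
  Corollary~\ref{cor:bridge} gives $\opt(F_{\Phi'})\le q$ for
  $q=2^{\lceil CJ^2\rceil}$.

  Suppose instead that $\varphi$ is unsatisfiable, and let $h$ confuse at least
  $J|Z'|^{\eps/2}$ elements. For each confused $z$, choose $g(z)\neq z$ with
  $h(z)\cap h(g(z))\neq\emptyset$. The strings $z$ and $g(z)$ differ in some
  piece. Hence there are an index $j$ and a set $X$ of at least $|Z'|^{\eps/2}$
  confused elements with $z_j\neq g(z)_j$ for all $z\in X$. By
  Theorem~\ref{thm:disp}, some $i$ satisfies
  \[
    |\rho_{ij}(X)|\ge|\pi_i(X)|\ge2^{8k}/D\ge2^{7k},
  \]
  where the last step holds for large $n$. For $z\in X$, the elements
  $\rho_{ij}(z)$ and $\rho_{ij}(g(z))$ are distinct, and their images under
  $h_{ij}$ intersect. So $h_{ij}$ confuses every element of $\rho_{ij}(X)$. By
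  Lemma~\ref{lem:sound} it makes $\Phi$ true, and by \eqref{eq:pullback}, $h$
  makes $\Phi'$ true. Corollary~\ref{cor:bridge} now gives
  $\opt(F_{\Phi'})>m-2-Jm^{\eps/2}\ge m-m^\eps$ for large $m$.
\end{proof}

Because these filters are small, the gap is nearly as large as the whole input.

\begin{corollary}\label{cor:length}
  For every $0<\eps<1$, sensor minimization for state-determined,
  single-outputting p-graphs is NP-hard to approximate within $N^{1-\eps}$.
\end{corollary}
\begin{proof}
  The filters of Theorem~\ref{thm:few} have at most $m^\eps$ labels of at most
  $m$ bits, so $N=O(m^{1+\eps})$. For large $m$ we have
  $qN^{1-\eps}=O(m^{1-\eps^2})<m-m^\eps$.
\end{proof}

\section{The cost of exact solutions}\label{sec:exact}

A designer might give up polynomial time and ask for an exact answer. Chromatic
numbers of $m$-vertex graphs can be computed in time $2^mm^{O(1)}$
\citep{BHK09}, which is far better than trying all partitions. The analogous
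improvement for filters would refute the exponential time hypothesis
\citep{IP01}, under which 3-SAT on $n$ variables has no algorithm running in
time $2^{o(n)}$.

\begin{theorem}[exhaustive search]\label{thm:eth}
  Under the exponential time hypothesis, the sensor minimization decision problem
  cannot be solved in time $2^{o(m\log m)}N^{O(1)}$, even for acyclic,
  state-determined, single-outputting p-graphs with two outputs.
\end{theorem}
\begin{proof}
  Given a 3-CNF formula on $n$ variables, let $k\ge2$ be the least power of two
  with $k\log k\ge n$. Adding unused variables, name the variables $x_{ij}$ for
  $1\le i\le k$ and $1\le j\le\log k$. Let $Z$ consist of elements
  $y_1,\dots,y_k$ and $z_u$ for $u\in\bits^{\log k}$. With a literal on
  $x_{ij}$, associate the atom
  \[
    \bigl[\{y_i\}\sim\{z_u\mid
    \text{setting $x_{ij}=u_j$ falsifies the literal}\}\bigr].
  \]
  Let $\Phi$ be the disjunction of the atoms $[\{z_u\}\sim\{z_{u'}\}]$ for
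  $u\neq u'$ and, for each clause, the conjunction of the atoms of its literals.

  Given a satisfying assignment, send $z_u$ to $u$ and send $y_i$ to the string
  of values of $x_{i1},x_{i2},\dots$. This falsifies $\Phi$, so
  $\opt(F_\Phi)\le k$.

  Conversely, let $h$ be non-destructive with at most $k$ readings. Since
  $|Z|=2k$, its restriction to $Z$ confuses some element, and so falsifies $\Phi$
  by Lemma~\ref{lem:compile}. The $k$ sets $h(z_u)$ are then disjoint, so they
  cover all the readings. For each $i$, choose $u(i)$ such that $h(y_i)$ meets
  $h(z_{u(i)})$. The assignment $x_{ij}=u(i)_j$ satisfies every clause, since a
  violated clause would make $\Phi$ true.

  Finally, $m=2k+2$ gives $m\log m=O(n)$, and $N$ is polynomial in $n$.
\end{proof}

The decision problem of \citet{SGSO18} admits arbitrary p-graphs. Without
state-determinism, the complexity rises and the gap becomes the largest possible
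between finite optima.

\begin{theorem}[arbitrary p-graphs]\label{thm:pspace}
  For arbitrary p-graphs, the sensor minimization decision problem is
  PSPACE-complete. For each fixed $m\ge2$, it is PSPACE-hard to distinguish
  $\opt(F)=1$ from $\opt(F)=m$.
\end{theorem}
\begin{proof}
  To verify that a given map is destructive, guess two confusable executions one
  event at a time, store only the sets of vertices they reach, and compare their
  final output sets. By Savitch's theorem, destructiveness is thus decidable in
  polynomial space. Enumerating all singleton-valued maps proves membership.

  For hardness, we reduce from universality of a nondeterministic finite
  automaton $M$ over $\{\lft,\rgt\}$, which is PSPACE-complete \citep{GJ79}. We
  may assume that $M$ has one initial state, no empty transitions, and at least
  one transition for each state and letter. Take any
  $Y\supseteq\{\lft,\rgt\}$ of size $m$, and give its elements distinct names of
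  $p=\lceil\log m\rceil$ bits.

  The nodes of $F$ are the states of $M$ with their transitions, a node $\top$
  that loops on $\lft$ and $\rgt$, and nodes $a_j,s_j$ for $1\le j\le p$. The
  initial node and the transitions from the $a_j$ are as in
  Lemma~\ref{lem:compile}. From $s_j$, an observation $y\in Y$ leads to the
  initial state of $M$ if its $j$th bit is $1$, and to $\top$ otherwise. Split
  every node into two vertices as before, with output $\emit0$. For every node
  except the non-accepting states of $M$, add an edge labeled $\{\emit1\}$ from
  its action vertex to an observation vertex with no outgoing edges.

  An observation-terminal execution cannot contain $\emit1$, so it is determined
  by its observations. The identity map is therefore non-destructive. The output
  set is $\{\emit0\}$ when the observations have the form
  $\rgt^{j-1}\lft\,y\,w$, where the $j$th bit of $y$ is $1$ and $M$ rejects $w$.
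  In every other case it is $\{\emit0,\emit1\}$.

  If $M$ is universal, all output sets agree and $\opt(F)=1$. Otherwise, let $M$
  reject $w$. Suppose distinct $y,y'$ have intersecting images, and let their
  names differ at position $j$. Then $\rgt^{j-1}\lft\,y\,w$ and
  $\rgt^{j-1}\lft\,y'\,w$ give confusable executions with different output sets.
  A non-destructive map must thus have pairwise disjoint values, and
  $\opt(F)=m$.
\end{proof}

\section{Related work}\label{sec:related}

The closest result, and the strongest inapproximability statement for this
problem that we know, is that of \citet[Section~5.2]{SGSO18}. Their reduction
makes $\opt(F)$ equal to the chromatic number of a graph on $m$ vertices, so it
inherits every hardness result for coloring. These include the factor
$m^{1-\eps}$ of \citet{Zuc07}, and his factor $m/2^{(\log m)^{1-\gamma}}$, for
some $\gamma>0$, under a quasi-polynomial-time assumption. A recent preprint
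\citep{OAI26} states that coloring three-colorable graphs with any constant
number of colors is NP-hard, and this transfers as well.

No further progress on coloring can yield our theorems through that reduction,
unless $\mathrm{P}=\mathrm{NP}$. Two-colorability is easy, chromatic number can
be approximated within $O(m(\log\log m)^2/(\log m)^3)$ \citep{Hal93}, and the
pairing in Example~\ref{ex:few} saves about half the colors. Also, that reduction
uses separate states for each edge of the graph, so its optimum is $O(\sqrt N)$,
well short of the gap in Corollary~\ref{cor:length}.

Later work on p-graphs has pursued other questions. \citet{ZS20} compute all the
sensors that suffice for a planning problem. \citet{ZS24} adapt the coloring
reduction to a minimization problem for event-based sensors. PSPACE-hardness is
known for minimizing the states of nondeterministic filters \citep{ZS21} and for
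sensor selection under privacy constraints \citep{PS23}.
Theorem~\ref{thm:pspace} follows these in drawing its hardness from
nondeterministic automata.

Merging symbols has also been studied outside robotics. \citet{SM95} proved
NP-completeness of \emph{alphabet indexing}, in which letters are merged while
two finite sets of strings are kept disjoint. Dependent merges already arise
there, and our claim for two readings concerns the size of the gap, not bare
NP-hardness. For discrete-event systems, \citet{CT08} study the minimization of
observable events and masks for fault diagnosis, and \citet{RKK06} give hardness
of approximation for selecting sensors for supervisory control.

Several of our techniques are borrowed. The passage from formulas to
series--parallel networks goes back to \citet{Sha38}, and the search over pairs
of states in Lemma~\ref{lem:upper} follows the equivalence test of
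\citet{SGSO18}. Grouping PCP constraints with a disperser is the method of
\citet{Zuc07}. \citet{DS04} expressed the consistency of lists for a low-error
PCP as a monotone formula, and \citet{Uma99} used dispersers to amplify gaps for
related minimization problems. Decoding lists by random choice is standard.
Two-source non-malleable extractors were introduced by \citet{CG14}. Attaching a
piece $z_j$ to separate $z$ from $g(z)$ in Section~\ref{sec:few} resembles the
use of advice strings by \citet{CGL16}. Packing $\log k$ variables into one
$k$-valued choice, as in Theorem~\ref{thm:eth}, is in the style of
\citet{LMS18}. The step particular to the present argument is
Lemma~\ref{lem:heavy}, which treats a sensor's merges as a tampering function.

\section{Conclusion}\label{sec:conclusion}

Filters can make the permissibility of one merge depend on many others, and this
makes sensor minimization harder than its connection to coloring suggests.
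Assuming $\mathrm{P}\neq\mathrm{NP}$, the best polynomial-time ratio for
state-determined filters is $(\frac12-o(1))m$. Even the promise that a one-bit
sensor suffices does not let an efficient algorithm remove a fixed fraction of
the readings in the worst case.

Two questions remain. We have not shown that the exponent $2/3$ in
Theorem~\ref{thm:two} is best possible. It comes from balancing the size of a
block against the number of pairs of blocks, and we do not know whether
Theorem~\ref{thm:few} holds with $q=2$. Also, our filters encode arbitrary
formulas, whereas a filter that tracks motion in a physical environment has
geometric structure. It would be useful to know which such structure permits
good approximations.

\end{document}
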